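# A Short Proof of the Error Bound for Sample-based Approximate Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an elementary proof of the main theorem of Bachman, Farahmand & Precup (2014), a high-probability error bound for truncated least squares with a sampled derivative penalty. The proof adds Gaussian noise to the fitted weights, with a covariance chosen so that the cost of translating the Gaussian equals the penalty. It needs one scalar exponential-moment estimate and no empirical process theory. It also gives explicit constants and removes a logarithmic factor.

## 1. Introduction

A penalty helps a learning method only if it pays for the optimism of the training error. The usual way to show that it does is to slice the hypothesis space by the size of the penalty, measure the complexity of each slice, and prove a uniform deviation inequality on each. Bachman et al. (2014) take this route for sample-based approximate regularization (SAR), in which a derivative penalty is estimated by finite differences at random points. Their bound does not depend explicitly on the number of features, allows the target to lie outside the model, and has a confidence term that does not grow as the regularization weakens.

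In this paper, we prove that bound without measuring the complexity of any function class. A quadratic penalty is, up to scaling and a constant, the negative logarithm of a Gaussian density. We average a one-function estimate against this density and then move its centre to the fitted weights. The move costs exactly the penalty, and removing the noise costs a multiple of its variance. This is a PAC-Bayesian argument, but we use no PAC-Bayesian theorem, nor any lemma of the original paper.

We recall the estimator (Section 2), state the bound and recover the original theorem (Section 3), and trace the origins of the argument (Section 4). Appendix A contains the complete proof.

## 2. The SAR Estimator

Let $\phi:\mathcal X\to\mathbb R^p$ be a feature map and put $f_{\mathbf w}=\phi^\top\mathbf w$. Fix a step $\varepsilon>0$ and a distribution $\nu$ on $\mathcal X$. The domain $\mathcal X$ is $\mathbb R^d$, or an open subset containing the segments $[x-\varepsilon e_j,x+\varepsilon e_j]$ for all $x\in\operatorname{supp}\nu$ and $j\le d$. The central difference $\Delta_\varepsilon f(x)$ has coordinates $[f(x+\varepsilon e_j)-f(x-\varepsilon e_j)]/(2\varepsilon)$.

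From an i.i.d. sample $\mathcal D'_N=(X'_1,\dots,X'_N)$ with law $\nu$, form the exact, sampled and approximate penalties

$$
J(f)=\int\|\nabla f\|_2^2\,d\nu,\qquad
J_N(f)=\frac1N\sum_{i=1}^N\|\nabla f(X'_i)\|_2^2,\qquad
\tilde J_N(f)=\frac1N\sum_{i=1}^N\|\Delta_\varepsilon f(X'_i)\|_2^2 .
$$

Then $\tilde J_N(f_{\mathbf w})=\mathbf w^\top\tilde\Sigma_N\mathbf w$ for a symmetric positive semidefinite matrix $\tilde\Sigma_N$ determined by $\mathcal D'_N$.

The training set $\mathcal D_n=((X_i,Y_i))_{i=1}^n$ is independent of $\mathcal D'_N$. It consists of i.i.d. copies of $(X,Y)$, where $X\sim\mu$ and $|Y|\le L$ almost surely, with $L>0$. Let $f^*(x)=\mathbb E[Y\mid X=x]$. We write the error of a function $g$ and its empirical counterpart as

$$
r(g)=\int|g-f^*|^2\,d\mu,\qquad
r_n(g)=\frac1n\sum_{i=1}^n\Big[(g(X_i)-Y_i)^2-(f^*(X_i)-Y_i)^2\Big].
$$

Let $\beta_L$ denote truncation to $[-L,L]$. For $\lambda>0$, the SAR estimator is

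$$
\hat f_n=\beta_Lf_{\hat{\mathbf w}},\qquad
\hat{\mathbf w}=\operatorname*{argmin}_{\mathbf w\in\mathbb R^p}\big\{r_n(f_{\mathbf w})+\lambda\tilde J_N(f_{\mathbf w})\big\}.\tag{1}
$$

This is ordinary penalized least squares followed by truncation, since the terms of $r_n$ involving $f^*$ do not depend on $\mathbf w$.

## 3. Theoretical Analysis

We first state the bound that our proof produces and then deduce the original one. The smoothness of the features enters through

$$
D_k=\max_{j\le d}\,\sup_{x\in\mathcal X}\Big\|\frac{\partial^k\phi(x)}{\partial x_j^k}\Big\|_2,
\qquad
\gamma=\frac{\varepsilon^2}{6}D_3\Big[2D_1+\frac{\varepsilon^2}{6}D_3\Big].
$$

**Theorem 1.** *Let $\phi$ be three times differentiable, with $D_1,D_3<\infty$ and $\sup_x\|\phi(x)\|_2\le R$, and suppose that $\lambda_{\min}(\tilde\Sigma_N)>0$. For each $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$
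\begin{aligned}
r(\hat f_n)\le{}&2\min_{\|f_{\mathbf w}\|_\infty\le L}\Big\{2r(f_{\mathbf w})+2\lambda J(f_{\mathbf w})+\lambda d\|\mathbf w\|_2^2\Big(\frac{D_1^2\log(1/\delta)}{N}+\gamma\Big)\Big\}\\
&+\frac{160L^2R^2}{\lambda_{\min}(\tilde\Sigma_N)\,n\lambda}+\frac{160L^2\log(1/\delta)}{n}.
\end{aligned}\tag{2}
$$

The minimum contains the regularized approximation error and the cost of using $\tilde J_N$ for $J$. The next term is the estimation error. In our proof it is five times a bound on the variance of the added noise.

**Corollary 2** (Theorem 1 of Bachman et al., 2014). *Under the same assumptions, if $nL>1$, then with probability at least $1-\delta$,*

$$
\begin{aligned}
r(\hat f_n)\le{}&2\min_{\|f_{\mathbf w}\|_\infty\le L}\Big\{2r(f_{\mathbf w})+2\lambda J(f_{\mathbf w})+\lambda d\|\mathbf w\|_2^2\Big(\frac{8D_1^2\log(3/\delta)}{3N}+\gamma\Big)\Big\}\\
&+\frac{c_1L^6R^2}{\lambda_{\min}(\tilde\Sigma_N)}\frac{\log(nL)}{n\lambda}+\frac{c_2L^4\log(1/\delta)}{n}.
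\end{aligned}\tag{3}
$$

*The constants depend at most on $L$. For $L\ge1$ and $n\ge2$, one can take $c_1=231$ and $c_2=160$.*

The original proof follows Theorem 21.1 of Györfi et al. (2002). It peels the function space, applies a relative deviation inequality proved by chaining (Theorem 19.3 of that book), and evaluates an entropy integral using a covering bound of Kakade et al. (2009). Displays (4)–(7) below replace all of these steps.

**Remark 1.** The conditions on $n$ and $L$ in Corollary 2 are implicit in the original, whose proof takes $L\ge1$. Theorem 1 needs no such conditions, but the form of (3) does.

To see this, take $d=p=R=\varepsilon=1$, $\phi=\sin$ and $\lambda=1/\sin^2 1$. Let $\nu$ and $\mu$ be point masses at $0$ and $\pi/2$, and let $Y/L$ have mean zero and values in $\{1,-1/\sqrt2\}$. Then $r(\hat f_n)=\bar Y^2/4$, where $\bar Y$ is the mean response, and the right side of (3) is

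$$
\big[c_1L^6\log(nL)+c_2L^4\log(1/\delta)\big]/n .
$$

The error takes finitely many values, all positive. So if $nL\le1$, then (3) fails for $\delta$ near $1$, whatever the constants. If instead $L=2/n$, $\delta=1/2$ and $n\to\infty$, the central limit theorem shows that (3) fails for constants independent of $L$.

**Remark 2.** The proof also allows $R^2/\lambda_{\min}(\tilde\Sigma_N)$ in (2) to be replaced by $\sup_x\phi(x)^\top\tilde\Sigma_N^{-1}\phi(x)$, which is never larger. If $\tilde\Sigma_N$ is singular on some event, read the bound as $+\infty$ there. The proof then applies with its variable $U$ set to zero on that event.

## 4. Discussion

The ingredients of the proof are known. Averaging an exponential-moment bound over a prior and then changing measure is the PAC-Bayesian method (McAllester, 1999), developed for fast rates by Zhang (2006) and Catoni (2007). Gaussians centred at a linear predictor are used by Langford & Shawe-Taylor (2002) for classification and by Audibert & Catoni (2011) for least squares. Lemire Paquin et al. (2026) use smoothness of the loss to pass from randomized to deterministic predictors. Our way of adding deviation bounds is the exponential stochastic inequality, as presented by Grünwald et al. (2023, Propositions 4 and 7).

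The closest arguments we know come from online learning. Kakade & Ng (2004) centre a Gaussian at a competitor and pay for its variance through a second-order bound on the loss. Gerchinovitz (2013) combines translated priors with truncated linear predictors. Our contribution is to apply these devices to the batch estimator (1), with the random SAR penalty defining the prior. Truncation then does three jobs: it bounds every perturbed predictor, it does not amplify the noise, and it does not increase the training loss.

We know of no other published proof of the SAR theorem, but several general methods address similar estimators. Oracle inequalities for clipped regularized minimizers (Steinwart & Christmann, 2008, Theorem 7.20; extended by Schölpple et al., 2026) rest on Talagrand's inequality, peeling and Rademacher averages. Offset Rademacher arguments (Liang et al., 2015; Kanade et al., 2022) need symmetrization, contraction and control of the supremum of a process. We claim no novelty for the logarithm-free rate relative to these methods. The gain is that none of their machinery is needed.

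Other direct analyses establish different statements. The elementary treatment of ridge regression by Mourtada & Rosasco (2022) is in expectation and assumes a correct linear model. The bound of Sridharan et al. (2009) assumes a Lipschitz loss and multiplies $1/(n\lambda)$ by $\log(1/\delta)$, whereas (3) keeps the two apart. The online-to-batch bounds of van der Hoeven et al. (2023) concern averages of sequential predictors.

Inequality (7) uses only that the penalty is a positive definite quadratic form independent of $\mathcal D_n$. It therefore holds for higher-order SAR penalties with these properties. Samplers built from the training inputs violate the independence assumption, and neither the original theorem nor ours covers them.

## A. Proofs

Say that a random variable $U$ has *scale* $a>0$ if $\mathbb E e^{U/a}\le1$, and scale $0$ if $U\le0$ almost surely. By Markov's inequality, such a variable satisfies $U\le a\log(1/\delta)$ with probability at least $1-\delta$. For $c>0$, the variable $cU$ has scale $ca$. Scales also add, whatever the dependence between the variables, because convexity gives

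$$
e^{(U+V)/(a+b)}\le\tfrac{a}{a+b}\,e^{U/a}+\tfrac{b}{a+b}\,e^{V/b}.
$$

We need one lemma, the standard computation behind Bernstein's inequality.

**Lemma 3.** *Suppose that $|Z|\le b$ and $\mathbb EZ^2\le b\,\mathbb EZ$. Let $\bar Z$ be the mean of $m$ independent copies of $Z$. Then $\bar Z-2\mathbb EZ$ has scale $b/m$, and $\frac32\mathbb EZ-2\bar Z$ has scale $8b/m$.*

*Proof.* We may assume $b>0$. Since $e^u\le1+u+u^2$ on $[-1,1]$, for $|\theta|\le1$ we have

$$
\mathbb Ee^{\theta Z/b}\le1+(\theta+\theta^2)\mathbb EZ/b\le e^{(\theta+\theta^2)\mathbb EZ/b}.
$$

By independence, $\theta\bar Z-(\theta+\theta^2)\mathbb EZ$ has scale $b/m$. The first claim is the case $\theta=1$. For the second, take $\theta=-1/4$ and multiply by $8$. $\square$

For a fixed function $g$ with $|g|\le L$, the excess loss

$$
Z=(g(X)-Y)^2-(f^*(X)-Y)^2=\big(g(X)-f^*(X)\big)\big(g(X)+f^*(X)-2Y\big)
$$

satisfies $|Z|\le4L^2$, $\mathbb EZ=r(g)$ and $\mathbb EZ^2\le16L^2r(g)$. So the lemma applies to $\bar Z=r_n(g)$ with $b=16L^2$ and $m=n$.

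*Proof of Theorem 1.* We bound the error of a perturbed estimator, remove the perturbation, and compare with a fixed weight vector.

**Upper bounding the perturbed error.** Put $a=128L^2/n$. By Lemma 3, for each fixed $\mathbf v\in\mathbb R^p$ the bounded variable

$$
H(\mathbf v)=\tfrac32\,r(\beta_Lf_{\mathbf v})-2r_n(\beta_Lf_{\mathbf v})
$$

has scale $a$. Let $\mathbb E_\xi$ denote integration over $\xi\in\mathbb R^p$, with both samples held fixed, against the centred Gaussian density

$$
q(\xi)\propto\exp\big(-2\lambda\,\xi^\top\tilde\Sigma_N\xi/a\big).
$$

Define

$$
U=\mathbb E_\xi H(\hat{\mathbf w}+\xi)-2\lambda\tilde J_N(f_{\hat{\mathbf w}}).
$$

We have $a\log[q(\hat{\mathbf w}+\xi)/q(\xi)]=-2\lambda\tilde J_N(f_{\hat{\mathbf w}})-4\lambda\hat{\mathbf w}^\top\tilde\Sigma_N\xi$, and the last term has mean zero. Jensen's inequality and a translation of the integration variable therefore give

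$$
e^{U/a}\le\mathbb E_\xi\Big[e^{H(\hat{\mathbf w}+\xi)/a}\,\frac{q(\hat{\mathbf w}+\xi)}{q(\xi)}\Big]=\int e^{H(\mathbf v)/a}q(\mathbf v)\,d\mathbf v.\tag{4}
$$

The right side no longer involves $\hat{\mathbf w}$. Since $H$ depends only on $\mathcal D_n$ and $q$ only on $\mathcal D'_N$, Fubini's theorem shows that its expectation is at most $1$. Hence $U$ has scale $a$.

**Upper bounding the effect of the noise.** The covariance of $\xi$ is $\frac{a}{4\lambda}\tilde\Sigma_N^{-1}$. So for every $x$, the noise $f_\xi(x)$ has mean zero and variance at most

$$
\sigma^2=\frac{32L^2R^2}{\lambda_{\min}(\tilde\Sigma_N)\,n\lambda}.
$$

Write $g_\xi=\beta_L(f_{\hat{\mathbf w}}+f_\xi)$. Truncation is $1$-Lipschitz, so $|\hat f_n-g_\xi|\le|f_\xi|$. With $(u+v)^2\le\frac32u^2+3v^2$, this yields

$$
r(\hat f_n)\le\tfrac32\,\mathbb E_\xi r(g_\xi)+3\sigma^2.\tag{5}
$$

Truncation never moves a prediction away from $Y_i\in[-L,L]$, and the noise is centred, so

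$$
\mathbb E_\xi r_n(g_\xi)\le\mathbb E_\xi r_n(f_{\hat{\mathbf w}}+f_\xi)\le r_n(f_{\hat{\mathbf w}})+\sigma^2.\tag{6}
$$

By the definition of $U$, we have $\frac32\mathbb E_\xi r(g_\xi)=2\mathbb E_\xi r_n(g_\xi)+2\lambda\tilde J_N(f_{\hat{\mathbf w}})+U$. Combining this with (5) and (6),

$$
r(\hat f_n)\le2\big[r_n(f_{\hat{\mathbf w}})+\lambda\tilde J_N(f_{\hat{\mathbf w}})\big]+5\sigma^2+U.\tag{7}
$$

**Upper bounding the objective.** Let $\mathbf w$ be a deterministic minimizer in (2). One exists: $\lambda_{\min}(\tilde\Sigma_N)>0$ forces the features to be linearly independent, so the constraint set is compact. By (1), we may replace $\hat{\mathbf w}$ by $\mathbf w$ in the bracket of (7).

For every $x$ and $j$, we have $|\partial_jf_{\mathbf w}(x)|\le D_1\|\mathbf w\|_2$. For $x\in\operatorname{supp}\nu$, Taylor's formula at $x\pm\varepsilon e_j$ gives

$$
|(\Delta_\varepsilon f_{\mathbf w})_j(x)|\le|\partial_jf_{\mathbf w}(x)|+\tfrac{\varepsilon^2}{6}D_3\|\mathbf w\|_2,
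$$

since the terms of order zero and two cancel. Squaring, summing over $j$ and averaging over $\mathcal D'_N$, we obtain the finite-difference estimate that also appears in the original proof:

$$
\tilde J_N(f_{\mathbf w})\le J_N(f_{\mathbf w})+d\gamma\|\mathbf w\|_2^2.\tag{8}
$$

By Lemma 3, the variable $V=r_n(f_{\mathbf w})-2r(f_{\mathbf w})$ has scale $16L^2/n$. The lemma also applies to $Z=\|\nabla f_{\mathbf w}(X'_1)\|_2^2$, which lies in $[0,b]$ for $b=dD_1^2\|\mathbf w\|_2^2$. Thus $W=J_N(f_{\mathbf w})-2J(f_{\mathbf w})$ has scale $dD_1^2\|\mathbf w\|_2^2/N$. From (7) and (8),

$$
r(\hat f_n)\le2\big[2r(f_{\mathbf w})+2\lambda J(f_{\mathbf w})+\lambda d\gamma\|\mathbf w\|_2^2\big]+5\sigma^2+(U+2V+2\lambda W).
$$

The final parenthesis has scale $160L^2/n+2\lambda dD_1^2\|\mathbf w\|_2^2/N$. With probability at least $1-\delta$, it is at most this number times $\log(1/\delta)$. This is (2). $\square$

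*Proof of Corollary 2.* Compare (2) and (3) term by term. We have $\log(1/\delta)\le\frac83\log(3/\delta)$, so it suffices that $c_1L^4\log(nL)\ge160$ and $c_2L^2\ge160$. For $L\ge1$ and $n\ge2$, the values $c_1=231$ and $c_2=160$ satisfy both. In general, take $c_1=160/(L^4\log(n_0L))$ and $c_2=160/L^2$, where $n_0$ is the least integer with $n_0L>1$. $\square$
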